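# Learn the Filter, Then Orthogonalize: Optimal Momentum for Muon via a Matrix Geometric Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum in Muon has been explained as a denoiser that should act before the polar step. This leaves open which denoiser is best, and whether an optimizer of a different design could do better. We answer both questions for smooth nonconvex stochastic optimization. Let the matrix $\Lambda$ bound how fast the gradient changes in each direction, let $\Sigma$ bound the noise covariance, and let $\Delta$ be the initial gap. We prove that, as $\varepsilon\to0$, the optimal number of samples for reaching a gradient of nuclear norm $\varepsilon$ is

$$\frac{\Delta\,\Phi^3}{\varepsilon^4},\qquad \Phi=\operatorname{tr}\big[(\Sigma\,\#_{1/3}\,\Lambda^2)^{1/2}\big],$$

where $\#_{1/3}$ is the weighted matrix geometric mean. The formula is tight up to universal constants for commuting matrices, and up to logarithms of a condition number in general. The lower bound covers all randomized algorithms, including those that know $\Lambda$ and $\Sigma$. The upper bound is attained by one algorithm that knows neither: Muon with its momentum replaced by an online least-squares forecast of the next gradient. In contrast, Muon with a constant learning rate, any scalar momentum schedule and any batch size needs order $\Delta\operatorname{tr}\Lambda\,(\operatorname{tr}\Sigma^{1/2})^2/\varepsilon^4$ samples. For power-law spectra this can be larger by a polynomial in the layer width.

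## 1 Introduction

Muon [2] updates a weight matrix along the polar factor of a running average of its gradients, and it is now used to pretrain large language models [3]. The polar step treats the gradient as a matrix. The average does not: one coefficient $\beta$ sets the memory of every direction.

Li, Zhang, Liu and Bao [1] study what this average is for. In a signal-plus-noise model with fixed signal directions, they show that it suppresses the noise, and that averaging before the polar step aligns the update with the signal better than averaging afterwards. Their bounds always improve with the window length, because the signal directions never move. They leave momentum schedules and adaptive momentum as open directions.

During training the signal does move, so a long window trades noise for lag. Balancing the two gives the sharpest known complexity of Muon, $\Delta L\sigma^2/\varepsilon^4$, where $L$ is the total curvature and $\sigma$ is the total noise level [5]. Muon is also known to be optimal over certain classes described by one curvature number and one noise number [6, 7]. Such descriptions do not record whether the sharp directions are also the noisy ones. Yet a sharp, quiet direction needs a short window, and a flat, noisy direction needs a long one.

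We therefore compare the two orderings of [1] with a third pipeline. With $\mathcal O$ denoting the polar factor, their update directions are

$$
\begin{aligned}
\text{Post-polar:}&\quad \text{a scalar-weighted average of }\mathcal O(G_1),\dots,\mathcal O(G_t),\\
\text{Scalar Pre-polar (Muon):}&\quad \mathcal O(M_t),\quad M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\quad M_0=0,\\
\text{Learned Pre-polar:}&\quad \mathcal O(\widehat M_t),\quad \widehat M_t\text{ a least-squares forecast of }G_{t+1}.
\end{aligned}
$$

Our question is the following.

> *What is the best filter to place before the polar step, and can any algorithm beat the resulting optimizer?*

We show that the third pipeline is essentially optimal for every curvature matrix and every noise covariance. Two facts drive the proof. First, a polar step has bounded length whatever the filter outputs. The gradient therefore drifts at a bounded speed, and optimization reduces to tracking it. Second, a least-squares forecast is linear in its target. One regression thus competes with the best window in all directions at once, without having to identify those directions.

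**Contributions.**

1. **A filter that matches every window (Theorem 1).** Up to a lower-order term, the error covariance of learned momentum lies below that of every dyadic scalar window in the positive semidefinite order. This holds along the optimizer's own trajectory and needs only finite noise variance.

2. **The optimal complexity for each pair of matrices (Theorems 2 and 3).** Learned Pre-polar attains $\Delta\Phi^3/\varepsilon^4$ with no momentum coefficient and no knowledge of $\Lambda$ or $\Sigma$. No algorithm does better, up to the logarithmic factors noted above. The same algorithm also improves the known rate under the weaker smoothness assumption used for Shampoo-type methods (Corollary 1).

3. **Separation from scalar momentum (Theorem 4).** For every pair $(\Lambda,\Sigma)$, scalar momentum with a constant learning rate needs order $\Delta L\sigma^2/\varepsilon^4$ samples. Neither a momentum schedule nor a larger batch removes the gap.

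Related work is discussed in Appendix A.

## 2 Preliminaries and Analysis Setup

**Notation.** Weights lie in $\mathbb R^{m\times n}$ with $m\ge n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a compact SVD $X=USV^\top$, we set $\mathcal O(X)=UV^\top$, with $\mathcal O(0)=0$. The letters $c$ and $C$ denote positive universal constants.

**Gradient model.** Fix positive definite $n\times n$ matrices $\Lambda$ and $\Sigma$. They need not commute.

**Assumption 1 (Directional smoothness).** The function $f$ is differentiable, $f(W_1)-\inf f\le\Delta$, and for all $X,Y\in\mathbb R^{m\times n}$ and $v\in\mathbb R^n$,

$$\|(\nabla f(X)-\nabla f(Y))v\|\le\|X-Y\|\,\|\Lambda v\|.$$

**Assumption 2 (Matrix noise).** A query at $W_t$ returns $G_t=\nabla f(W_t)+\Xi_t$. With $\mathcal F_{t-1}$ denoting the history before this query,

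$$\mathbb E[\Xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\Xi_t^\top\Xi_t\mid\mathcal F_{t-1}]\preceq\Sigma.$$

Assumption 1 is the matrix form of the coordinate-wise smoothness used to analyze Adam [9]. Assumption 2 is standard for matrix optimizers [5, 10]. An *instance* is a function and an oracle satisfying both. The totals mentioned above are

$$L=\operatorname{tr}\Lambda,\qquad \sigma=\operatorname{tr}\Sigma^{1/2}.$$

A random point $\widehat W$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla f(\widehat W)\|_*\le\varepsilon$. Each pipeline runs for $N$ steps and returns $\widehat W=W_{\tau+1}$, where $\tau$ is uniform on $\{1,\dots,N\}$ and independent of the run.

**Remark 1 (Regression example).** For $f(W)=\frac12\mathbb E\|Wx-y\|^2$, Assumption 1 holds with $\Lambda=\mathbb E[xx^\top]$. Independent label noise contributes a covariance proportional to $\Lambda$. Noise injected for privacy contributes a multiple of the identity.

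**Momentum buffer.** For a window $T\ge1$, define

$$M_t^{(T)}=(1-\alpha_t)M_{t-1}^{(T)}+\alpha_tG_t,\qquad \alpha_t=\max\{1/t,\,1/T\}.\tag{1}$$

This is a running mean until time $T$. Afterwards it is ordinary momentum with $\beta=1-1/T$.

**Geometric mean.** Our complexity measure is built from the weighted geometric mean [14]:

$$\Gamma=\Sigma\,\#_{1/3}\,\Lambda^2=\Sigma^{1/2}\big(\Sigma^{-1/2}\Lambda^2\Sigma^{-1/2}\big)^{1/3}\Sigma^{1/2},\qquad \Phi=\operatorname{tr}\Gamma^{1/2}.$$

One always has $\Phi^3\le L\sigma^2$. If $\Lambda$ and $\Sigma$ commute, with paired eigenvalues $\lambda_j$ and $\sigma_j^2$, then $\Phi=\sum_j(\lambda_j\sigma_j^2)^{1/3}$.

Let $z_j$ be orthonormal eigenvectors of $\Sigma^{-1/2}\Lambda^2\Sigma^{-1/2}$ with eigenvalues $\mu_j^3$, and put $a_j=\Sigma^{1/2}z_j$. Then

$$\Sigma=\sum_ja_ja_j^\top,\qquad \Lambda^2=\sum_j\mu_j^3a_ja_j^\top,\qquad \Gamma=\sum_j\mu_ja_ja_j^\top.\tag{2}$$

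Group the indices into *bands* $J_k=\{j:2^k\le\mu_j<2^{k+1}\}$ for $k\in\mathbb Z$. Let $\ell$ be the number of nonempty bands, and set

$$\Gamma_k=\sum_{j\in J_k}\mu_ja_ja_j^\top,\qquad \kappa=\frac1\Phi\sum_k\operatorname{tr}\Gamma_k^{1/2}.$$

The factor $\kappa$ measures how far the bands are from being mutually orthogonal. It equals $1$ for commuting matrices, and in general

$$1\le\kappa^2\le\ell\le\min\{n,\ 2+\log_2(\mu_{\max}/\mu_{\min})\}.$$

Appendix B verifies these properties of $\Phi$ and $\kappa$.

## 3 Filtering Effect of Learned Momentum: Error Covariance and Sample Complexity

We first define the filter, then bound its error, and finally turn that bound into a convergence rate. The proofs are in Appendix C.

**Learned momentum.** Keep the buffers (1) for the $K=\lfloor\log_2N\rfloor+1$ windows in $\mathcal T=\{1,2,4,\dots,2^{K-1}\}$. Also keep a baseline $\bar M_t=M_t^{(\sqrt N)}$. Place the differences side by side:

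$$X_t=\big[M_t^{(T)}-\bar M_t\big]_{T\in\mathcal T}\in\mathbb R^{m\times nK}.$$

Given a learning rate $\eta>0$ and a ridge $\delta>0$, Learned Pre-polar is

$$
\begin{aligned}
\widehat M_t&=\bar M_t+X_t\Big(\delta I+\sum_{s\le t}X_s^\top X_s\Big)^{-1}\sum_{s<t}X_s^\top(G_{s+1}-\bar M_s),\\
W_{t+1}&=W_t-\eta\,\mathcal O(\widehat M_t).
\end{aligned}\tag{3}
$$

The default ridge is $\delta=1/N$. Each step uses one stochastic gradient and $O(mn^2K^3)$ arithmetic operations, which is the cost of a polar factor up to logarithms.

**Error covariance.** Write the tracking errors as

$$D_t=\widehat M_t-\nabla f(W_{t+1}),\qquad D_t^{(T)}=M_t^{(T)}-\nabla f(W_{t+1}).$$

The price of learning is measured by

$$d=nK\ln\big(1+8N^2(N^2\eta^2L^2+\sigma^2)/\delta\big),$$

which is $n$ times logarithmic factors.

**Theorem 1 (Learned momentum matches every window).** *Under Assumptions 1 and 2, there is an event $\mathcal A$ of probability at least $1-1/N$ such that, along the trajectory (3) and for every $T\in\mathcal T$,*

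$$\mathbb E\big[\mathbf 1_{\mathcal A}\,D_\tau^\top D_\tau\big]\preceq\mathbb E\big[D_\tau^{(T)\top}D_\tau^{(T)}\big]+\frac{86d}{N}\Sigma+2d\eta^2\Lambda^2+\frac\delta NI.$$

*Moreover, $\mathbb E[\mathbf 1_{\mathcal A^c}\|D_\tau\|_*]\le3\sigma/\sqrt N+2\eta L$.*

Because this is a matrix inequality, each direction may be compared with a different window. At the relevant scale $\eta\asymp N^{-3/4}$, the best window guarantees a squared error of order $N^{-1/2}$. The extra terms have order $d/N$.

**Sample complexity.** Choosing one window for each band produces the geometric mean.

**Theorem 2 (Complexity of Learned Pre-polar).** *Under Assumptions 1 and 2, if $\delta\le\lambda_{\min}(\Sigma)$, then*

$$\mathbb E\|\nabla f(\widehat W)\|_*\le\frac{\Delta}{\eta N}+7\kappa\Phi\,\eta^{1/3}+26\sqrt{\ell d}\,\Big(\frac{\sigma}{\sqrt N}+\eta L\Big).\tag{4}$$

*In particular, with $\eta=3\Delta/(\varepsilon N)$, the output is $\varepsilon$-stationary whenever*

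$$N\ge C\Big(\frac{\kappa^3\Delta\Phi^3}{\varepsilon^4}+\frac{\ell d\,\sigma^2+\sqrt{\ell d}\,\Delta L}{\varepsilon^2}\Big).$$

This learning rate involves neither $\Lambda$ nor $\Sigma$, and the default ridge satisfies the hypothesis once $N\ge1/\lambda_{\min}(\Sigma)$. The bound does not depend on $m$.

**Remark 2 (The optimal momentum coefficient is a matrix).** If $\Lambda$ and $\Sigma$ are known, one buffer suffices. Appendix C.2 gives a recursion $M_t=M_{t-1}+(G_t-M_{t-1})P_t$ that satisfies (4) with $d$ replaced by $1+\ln N$. Apart from warm-up and rounding the windows to $\mathcal T$, its gain is

$$P=(\eta^2\,\Sigma^{-1}\Lambda^2)^{1/3}.$$

This matrix takes the place of $1-\beta$. It is a scalar only when $\Sigma\propto\Lambda^2$, and it need not be symmetric.

**Weaker smoothness.** Analyses of Shampoo-type methods [10] use a matrix smoothness bound $H\succ0$. In gradient form it reads

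$$\|(\nabla f(X)-\nabla f(Y))H^{-1/2}\|_F\le\|(X-Y)H^{1/2}\|_F.\tag{5}$$

**Corollary 1 (Improvement under matrix smoothness).** *Suppose that (5) and Assumption 2 hold, that the initial gap is at most $\Delta$, and that $\delta\le\lambda_{\min}(\Sigma)$. Let $H$ have eigenvalues $h_j$ and orthonormal eigenvectors $v_j$. Put $h=\operatorname{tr}H$ and*

$$\Psi=\min\Big\{h\sigma^2,\ \ h^{1/2}\Big(\sum_jh_j^{1/5}(v_j^\top\Sigma v_j)^{2/5}\Big)^{5/2}\Big\}.$$

*Then (3), with $\eta=3\Delta/(\varepsilon N)$, reaches $\varepsilon$-stationarity with $N=C\Delta\Psi/\varepsilon^4+\widetilde O(\varepsilon^{-2})$. The last term hides logarithms and a polynomial in $n,h,\sigma,\Delta$.*

The first entry of the minimum is the known guarantee for tuned Muon [5]. The second can be polynomially smaller. For $H=\Sigma=\operatorname{diag}(j^{-5/3})$, the two entries have orders $n^{1/3}$ and $\log^{5/2}n$.

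## 4 Optimality of Learned Momentum and Separation from Scalar Momentum

This section gives two lower bounds, one for all algorithms and one for Muon. Both hold for each fixed pair $(\Lambda,\Sigma)$. The proofs are in Appendix D.

**Optimality among all algorithms.**

**Theorem 3 (Lower bound for every pair).** *Let $\Lambda,\Sigma\succ0$, $\Delta>0$ and $0<\varepsilon^2\le c\Delta\Phi\mu_{\min}/\kappa$. For all sufficiently large $m$, any randomized algorithm that makes $N\ge1$ queries and returns an $\varepsilon$-stationary point on every instance satisfies*

$$N\ge\frac{c\,\Delta\Phi^3}{\kappa\,\varepsilon^4}.$$

*This holds even if the algorithm knows $\Lambda$ and $\Sigma$ and observes exact function values.*

The leading terms of Theorems 2 and 3 differ by a factor $O(\kappa^4)$. This is a constant for commuting matrices and at most $O(\ell^2)$ otherwise. To this precision, the design rule of [1] loses nothing: no optimizer improves on a filter followed by a polar step. Nor is there a leading-order price for not knowing the two matrices.

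**Separation from scalar momentum.**

**Theorem 4 (Lower bound for every momentum schedule).** *Let $\Lambda,\Sigma\succ0$, $m\ge n$ and $0<\varepsilon\le c\min\{\sigma,\sqrt{\Delta\lambda_{\min}(\Lambda)}\}$. Run Scalar Pre-polar for $N$ steps with any constant learning rate $\eta>0$ and any deterministic schedule $\beta_t\in[0,1)$. Let each gradient be an average of $b\ge1$ oracle calls. If the output is $\varepsilon$-stationary on every instance, then*

$$bN\ge\frac{c\,\Delta L\sigma^2}{\varepsilon^4}.$$

Tuned Muon attains this order [5], so the cost of scalar momentum is the ratio $L\sigma^2/\Phi^3$, up to powers of $\kappa$. The table gives three examples, all with $\kappa=1$. Entries are orders of magnitude, to be multiplied by $\Delta/\varepsilon^4$.

| Curvature $\Lambda$ | Noise $\Sigma$ | Best scalar momentum | Learned momentum (optimal) |
|---|---|---|---|
| $\operatorname{diag}(j^{-3/2})$ | $\Lambda$ | $n^{1/2}$ | $\log^3n$ |
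| $\operatorname{diag}(j^{-3})$ | $I$ | $n^2$ | $\log^3n$ |
| rank-$r$ projector $+\,n^{-3}I$ | $I$ | $rn^2$ | $r^3$ |

The last row is a counterpart of the low-rank model of [1] in which the signal moves with the weights.

Noncommuting pairs show a further effect. As $\Lambda\to vv^\top$ for a unit vector $v$, we have $\Phi^3\to1/(v^\top\Sigma^{-1}v)$. This is the noise variance along $v$ that remains after regressing on the other directions, and it can be far below $v^\top\Sigma v$. Directions that carry no signal thus help to cancel noise in the direction that does.

**Remark 3 (Post-polar).** With batch size one and $\varepsilon$ as in Theorem 4, Post-polar with nonnegative deterministic weights fails on one instance for every $N$. The cause is the known bias of the sign under skewed noise [15]; see Appendix D.2. The three pipelines therefore have leading coefficients $\infty$, $L\sigma^2$ and $\Phi^3$, the last up to powers of $\kappa$.

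## 5 Conclusion

We have determined how curvature and noise jointly set the cost of stochastic optimization in Muon's geometry. The governing quantity is a matrix geometric mean. Filtering and then orthogonalizing attains this cost, provided the filter can use different windows in different directions. Such a filter can be learned from the gradient stream by least squares, while scalar momentum at a constant learning rate falls short under every schedule.

**Limitations and future work.** Optimality concerns the leading term as $\varepsilon\to0$. The lower-order term in Theorem 2 contains a factor $n$, and the factor $\kappa^4$ between our bounds remains open. Theorem 3 inherits from [8] the need for $m$ polynomially large in $1/\varepsilon$. Theorem 4 concerns a uniformly sampled iterate, and it does not cover learning-rate schedules or Nesterov momentum. We do not claim that Corollary 1 is tight. Finally, the algorithm stores $O(\log N)$ buffers and a Gram matrix of side $nK$, and it uses exact polar factors. We report no experiments.

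---

# Appendix

## A Related Work

**Complexity of Muon and adaptive methods.** The closest result is that of Tao et al. [5]. Under Assumption 2 and a scalar smoothness constant $L$, they prove that Muon with fixed hyperparameters has complexity $\Theta(\Delta L/\varepsilon^2+\Delta L\sigma^2/\varepsilon^4)$. Their lower bound applies to the best iterate and uses rotating gradients that cancel in the buffer. Theorem 4 uses a related cancellation. It applies to a random iterate, but it holds for every prescribed curvature matrix and every momentum schedule.

Lower bounds for general algorithms under scalar noise bounds appear in [6, 7]. In [6], copies of the hard instance of [8] are embedded in separate row blocks. Theorem 3 uses this device with unequal scales and nonorthogonal directions, both determined by $\Gamma$.

The analysis of Adam in [9] allows coordinate-wise curvature and noise, but its leading terms depend on their separate totals. Step sizes that adapt to per-coordinate noise are learned in [21], given the smoothness constant. We know of no earlier guarantee that adapts optimally to how unknown curvature and noise are paired.

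**Momentum as a filter.** The denoising viewpoint and the question of ordering come from [1]. The paper [20] studies how momentum attenuates the extra noise that the polar map creates near an optimum. The reduction from normalized descent to gradient tracking, our Lemma 2, is due to Cutkosky and Mehta [4].

**Several buffers and online prediction.** Buffers with different decays are combined with preset scalar weights in [16, 17], and with learned scalar weights in [18]. In [19], a slow buffer is added to Muon along directions identified empirically as flat. Remark 2 supports this choice: when $\Sigma\propto\Lambda$, the optimal window grows like $\lambda_j^{-1/3}$.

The forecast in (3) is the Vovk–Azoury–Warmuth predictor [11, 12], and Lemma 4 is its regret bound in block form. Regression on a fixed bank of filters is an established way to compete with an unknown linear filter [13].

## B Setup Conventions and Matrix Facts

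For $P\succeq0$, write $\omega(P)=\operatorname{tr}P^{1/2}$, so that $\|X\|_*=\omega(X^\top X)$. The function $\omega$ is monotone and concave. It is also subadditive: apply the triangle inequality for $\|\cdot\|_*$ to $P^{1/2}$ stacked above $Q^{1/2}$. Hence, for $\ell$ positive semidefinite matrices,

$$\omega\Big(\sum_kP_k\Big)\le\sum_k\omega(P_k)\le\sqrt\ell\;\omega\Big(\sum_kP_k\Big).\tag{6}$$

This gives $1\le\kappa\le\sqrt\ell$. If $\Lambda$ and $\Sigma$ commute, the $a_j$ can be chosen orthogonal, and then $\kappa=1$. Monotonicity and Assumption 1 also give

$$\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|.\tag{7}$$

The inequality $\Phi^3\le L\sigma^2$ follows from a standard argument [22]. The geometric mean is monotone in both arguments, so $\|\Gamma\|\le\|\Sigma\|^{2/3}\|\Lambda\|^{2/3}$. Apply this to antisymmetric tensor powers. It shows that the eigenvalues of $\Gamma^{1/2}$ are log-majorized by $(\lambda_j(\Sigma)\lambda_j(\Lambda))^{1/3}$, with both spectra in decreasing order. Summing and using Hölder's inequality gives $\Phi\le\sigma^{2/3}L^{1/3}$.

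**Lemma 1 (From covariance to nuclear norm).** *If $\mathbb E[X^\top X]\preceq P$, then $(\mathbb E\|X\|_*^2)^{1/2}\le\omega(P)$.*

*Proof.* By continuity we may take $P\succ0$. We have $\|X\|_*\le\|XP^{-1/4}\|_F\|P^{1/4}\|_F$. Moreover, $\|P^{1/4}\|_F^2=\omega(P)$ and $\mathbb E\|XP^{-1/4}\|_F^2\le\omega(P)$. ∎

## C Proofs in Section 3

Write $\nabla_t=\nabla f(W_t)$. All buffers at time $t$ are $\mathcal F_t$-measurable, as are $W_{t+1}$ and $\nabla_{t+1}$. For the analysis only, we draw one extra gradient $G_{N+1}$.

The first two lemmas hold for any update $W_{t+1}=W_t-\eta\,\mathcal O(M_t)$ with $M_t$ being $\mathcal F_t$-measurable. For such an update, Assumption 1 gives

$$S:=\mathbb E\big[(\nabla_{\tau+1}-\nabla_\tau)^\top(\nabla_{\tau+1}-\nabla_\tau)\big]\preceq\eta^2\Lambda^2.$$

**Lemma 2 (Descent from tracking).**

$$\mathbb E\|\nabla_{\tau+1}\|_*\le\frac{\Delta}{\eta N}+\frac{\eta L}2+2\,\mathbb E\|M_\tau-\nabla_{\tau+1}\|_*.$$

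*Proof.* Integrating along the step and using (7),

$$f(W_t)-f(W_{t+1})\ge\eta\langle\nabla_{t+1},\mathcal O(M_t)\rangle-\eta^2L/2.$$

Since $\langle M_t,\mathcal O(M_t)\rangle=\|M_t\|_*$ and $\|\mathcal O(M_t)\|\le1$, the inner product is at least $\|\nabla_{t+1}\|_*-2\|M_t-\nabla_{t+1}\|_*$. Sum over $t\le N$. ∎

**Lemma 3 (Error of a scalar window).** *For every $T\ge1$ and $v\in\mathbb R^n$:*

*(i) $\mathbb E\|D_t^{(T)}v\|^2\le2T^2\eta^2\|\Lambda v\|^2+2v^\top\Sigma v$ for every $t$.*

*(ii) $\mathbb E[D_\tau^{(T)\top}D_\tau^{(T)}]\preceq2T^2S+2\big(\frac1T+\frac{1+\ln N}N\big)\Sigma$.*

*(iii) $\mathbb E\max_{t\le N}\|D_t^{(\sqrt N)}v\|^2\le2N\eta^2\|\Lambda v\|^2+85\,v^\top\Sigma v$.*

*Proof.* By (1), $D_t^{(T)}=Z_t+R_t$, where $Z_0=R_0=0$ and

$$Z_t=(1-\alpha_t)Z_{t-1}+\alpha_t\Xi_t,\qquad R_t=(1-\alpha_t)R_{t-1}-(\nabla_{t+1}-\nabla_t).$$

*Lag.* We have

$$\|R_tv\|\le\sum_{s\le t}(1-1/T)^{t-s}\|(\nabla_{s+1}-\nabla_s)v\|.$$

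Hence $\|R_tv\|\le T\eta\|\Lambda v\|$. Young's convolution inequality also gives $\mathbb E\|R_\tau v\|^2\le T^2v^\top Sv$.

*Noise.* Since $1/\alpha_t=\min\{t,T\}$, we have $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$ for $t\ge2$. Therefore $(1-\alpha_t)^2\alpha_{t-1}+\alpha_t^2\le\alpha_t$. Induction from $\alpha_1=1$ yields $\mathbb E\|Z_tv\|^2\le\alpha_tv^\top\Sigma v$. Parts (i) and (ii) follow, since $\mathbb E\alpha_\tau\le1/T+(1+\ln N)/N$.

*Maximum.* Take $T=\sqrt N$, and consider the martingale $Y_t=\sum_{s\le t}\alpha_s\Xi_sv$. Then

$$Z_tv=\sum_{s\le t}\pi_{t,s}(Y_s-Y_{s-1}),\qquad \pi_{t,s}=\prod_{r=s+1}^t(1-\alpha_r).$$

The weights $\pi_{t,s}$ lie in $[0,1]$ and are nondecreasing in $s$. Summation by parts therefore gives $\|Z_tv\|\le2\max_{s\le N}\|Y_s\|$. By Doob's inequality,

$$\mathbb E\max_{t\le N}\|Z_tv\|^2\le16\sum_{s\le N}\alpha_s^2\;v^\top\Sigma v\le16\Big(\frac{\pi^2}6+1\Big)v^\top\Sigma v.$$

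Combining this with the lag bound proves (iii). ∎

**Lemma 4 (Block form of [11, 12]).** *Let $X_t\in\mathbb R^{m\times p}$ and $y_t\in\mathbb R^m$ be arbitrary. Define*

$$V_t=\delta I+\sum_{s\le t}X_s^\top X_s,\qquad \hat y_t=X_tV_t^{-1}\sum_{s<t}X_s^\top y_s,\qquad Q_t=X_tV_t^{-1}X_t^\top.$$

*Then $0\preceq Q_t\preceq I$ and $\sum_{t\le u}\operatorname{tr}Q_t\le\ln\det(V_u/\delta)$. For every $u$ and every $\theta\in\mathbb R^p$,*

$$\sum_{t\le u}\|\hat y_t-y_t\|^2\le\sum_{t\le u}\|X_t\theta-y_t\|^2+\delta\|\theta\|^2+\sum_{t\le u}y_t^\top Q_ty_t.$$

*Proof.* The bound on $Q_t$ follows from $V_t\succeq X_t^\top X_t$. The inequality $1-x\le-\ln x$ gives

$$\operatorname{tr}Q_t=\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\ln\det V_t-\ln\det V_{t-1},$$

which telescopes.

Put $g_t=\sum_{s\le t}X_s^\top y_s$ and $q_t=g_t^\top V_t^{-1}g_t=\max_\theta(2\theta^\top g_t-\theta^\top V_t\theta)$. Testing the maximum that defines $q_{t-1}$ at $V_t^{-1}g_{t-1}$ gives

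$$q_{t-1}\ge g_{t-1}^\top V_t^{-1}g_{t-1}+\|\hat y_t\|^2.$$

Expanding $q_t$ then shows that

$$q_t-q_{t-1}\le-\|\hat y_t\|^2+2y_t^\top\hat y_t+y_t^\top Q_ty_t=\|y_t\|^2-\|\hat y_t-y_t\|^2+y_t^\top Q_ty_t.$$

Sum over $t\le u$. The claim follows because $\sum_{t\le u}\|y_t\|^2-q_u$ is the minimum over $\theta$ of $\sum_{t\le u}\|X_t\theta-y_t\|^2+\delta\|\theta\|^2$. ∎

### C.1 Proof of Theorem 1

**The event.** Let $\rho=N^2\eta^2L^2+\sigma^2$. All windows are at most $N$, so Lemma 3(i) gives $\mathbb E\|D_t^{(T)}\|_F^2\le2\rho$. Hence $\mathbb E\|X_t\|_F^2\le8K\rho$. Define the decreasing events

$$\mathcal A_t=\Big\{\sum_{s\le t}\|X_s\|_F^2\le8N^2K\rho\Big\}\in\mathcal F_t,\qquad \mathcal A=\mathcal A_N.$$

Markov's inequality gives $\mathbb P(\mathcal A^c)\le1/N$. By Lemma 4 and the arithmetic–geometric mean inequality, every sample path satisfies

$$\sum_{t\le N}\mathbf 1_{\mathcal A_t}\operatorname{tr}Q_t\le nK\ln\Big(1+\frac{8N^2K\rho}{nK\delta}\Big)\le d.\tag{8}$$

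**One direction at a time.** Fix $v\in\mathbb R^n$, and use Lemma 4 with

$$y_t=(G_{t+1}-\bar M_t)v=\Xi_{t+1}v-D_t^{(\sqrt N)}v.$$

Formula (3) is linear in the target, so $\hat y_t=(\widehat M_t-\bar M_t)v$. Given $T\in\mathcal T$, let $\theta\in\mathbb R^{nK}$ equal $v$ in the block indexed by $T$ and zero elsewhere. Then

$$\hat y_t-y_t=D_tv-\Xi_{t+1}v,\qquad X_t\theta-y_t=D_t^{(T)}v-\Xi_{t+1}v.\tag{9}$$

**The complement.** With comparator $0$, Lemma 4 gives $\sum_{t\le N}\|\hat y_t-y_t\|^2\le2\sum_{t\le N}\|y_t\|^2$. Thus $D_t$ is square integrable. Both errors in (9) are $\mathcal F_t$-measurable, so their cross terms with $\Xi_{t+1}$ have conditional mean zero. Lemma 3(i) now yields

$$\mathbb E[D_\tau^\top D_\tau]\preceq6\Sigma+4N\eta^2\Lambda^2.$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$\mathbb E[\mathbf 1_{\mathcal A^c}\|D_\tau\|_*]\le N^{-1/2}\big(\sqrt6\,\sigma+2\sqrt N\eta L\big).$$

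This proves the second claim.

**The comparison.** On each sample path, apply Lemma 4 with comparator $\theta$, up to the last $t\le N$ for which $\mathcal A_t$ holds. Take expectations and use (9). The cross terms vanish because $\mathcal A_t\in\mathcal F_t$, and the terms $\|\Xi_{t+1}v\|^2$ cancel. We obtain

$$\mathbb E\sum_t\mathbf 1_{\mathcal A_t}\|D_tv\|^2\le\mathbb E\sum_t\|D_t^{(T)}v\|^2+\delta\|v\|^2+\mathbb E\sum_t\mathbf 1_{\mathcal A_t}\,y_t^\top Q_ty_t.$$

Since $Q_t$ is $\mathcal F_t$-measurable,

$$\mathbb E[y_t^\top Q_ty_t\mid\mathcal F_t]\le\operatorname{tr}Q_t\,\big(v^\top\Sigma v+\|D_t^{(\sqrt N)}v\|^2\big).$$

By (8) and Lemma 3(iii), the last sum has expectation at most $d\,(86\,v^\top\Sigma v+2N\eta^2\|\Lambda v\|^2)$. Divide by $N$ and use $\mathcal A\subseteq\mathcal A_t$. The event $\mathcal A$ does not depend on $v$, so the matrix inequality follows. ∎

### C.2 Proof of Theorem 2

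Let $\mathcal E=\mathbb E[\mathbf 1_{\mathcal A}D_\tau^\top D_\tau]$. The hypothesis on $\delta$ gives $\delta I\preceq\Sigma$ and $d\ge1+\ln N$. By Theorem 1 and Lemma 3(ii), every $T\in\mathcal T$ satisfies

$$\mathcal E\preceq2T^2S+\frac2T\Sigma+\frac{89d}N\Sigma+2d\eta^2\Lambda^2.$$

Given any real $T_*>0$, let $T$ be the largest element of $\mathcal T$ not exceeding $\max\{1,T_*\}$. Then $T^2\le T_*^2+1$ and $1/T\le2/T_*+2/N$. Hence

$$\mathcal E\preceq2T_*^2S+\frac4{T_*}\Sigma+\mathcal R\quad\text{for all }T_*>0,\qquad \mathcal R=\frac{93d}N\Sigma+4d\eta^2\Lambda^2.\tag{10}$$

**Splitting into bands.** Define $\Pi_k=\sum_{j\in J_k}\Sigma^{-1}a_ja_j^\top$. The vectors $a_j$ are orthonormal for the inner product given by $\Sigma^{-1}$. So the $\Pi_k$ are complementary projections, oblique in general, that sum to $I$. Moreover, $\Pi_k^\top a_j$ equals $a_j$ if $j\in J_k$ and is zero otherwise.

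For band $k$, take $T_*=\eta^{-2/3}2^{-k}$ in (10). Every $j\in J_k$ satisfies

$$2T_*^2\eta^2\mu_j^3+\frac4{T_*}=\eta^{2/3}\big(2\cdot4^{-k}\mu_j^3+4\cdot2^k\big)\le12\,\eta^{2/3}\mu_j.$$

Using $S\preceq\eta^2\Lambda^2$ and (2), we get

$$\Pi_k^\top\mathcal E\,\Pi_k\preceq12\,\eta^{2/3}\Gamma_k+\Pi_k^\top\mathcal R\,\Pi_k.$$

Equation (2) also shows that $\sum_k\Pi_k^\top\mathcal R\,\Pi_k=\mathcal R$. The triangle inequality, Lemma 1 and (6) now give

$$\mathbb E[\mathbf 1_{\mathcal A}\|D_\tau\|_*]\le\sum_k\mathbb E[\mathbf 1_{\mathcal A}\|D_\tau\Pi_k\|_*]\le\sqrt{12}\,\kappa\Phi\,\eta^{1/3}+\sqrt\ell\,\omega(\mathcal R).$$

Here $\omega(\mathcal R)\le\sqrt d\,(10\sigma/\sqrt N+2\eta L)$. Adding the contribution of $\mathcal A^c$ and applying Lemma 2 proves (4).

For $\eta=3\Delta/(\varepsilon N)$, the first term of (4) equals $\varepsilon/3$. The stated condition on $N$ makes each of the other two terms at most $\varepsilon/3$. ∎

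**The recursion in Remark 2.** Let $T_k\in\mathcal T$ be the window used above for band $k$, and set $M_t=\sum_kM_t^{(T_k)}\Pi_k$. Since the projections are complementary,

$$M_t=M_{t-1}+(G_t-M_{t-1})P_t,\qquad P_t=\sum_k\max\{1/t,1/T_k\}\,\Pi_k.$$

Also, $(M_t-\nabla_{t+1})\Pi_k=D_t^{(T_k)}\Pi_k$. The argument above therefore applies with Lemma 3(ii) alone, and $1+\ln N$ replaces $d$. Before rounding, the gain on index $j$ is $\eta^{2/3}\mu_j$. By (2), these gains form the matrix $(\eta^2\Sigma^{-1}\Lambda^2)^{1/3}$.

### C.3 Proof of Corollary 1

We have $\|(X-Y)H^{1/2}\|_F\le\sqrt h\,\|X-Y\|$. So (5) implies Assumption 1 with $\Lambda^2=hH$, and (10) holds. It also implies $\operatorname{tr}(SH^{-1})\le\eta^2h$.

For the first entry of $\Psi$, note that $\omega(S)\le\|S^{1/2}H^{-1/2}\|_F\|H^{1/2}\|_F\le\eta h$. Take $T_*=(\sigma/(\eta h))^{2/3}$ in (10). Lemma 1 gives

$$\mathbb E[\mathbf 1_{\mathcal A}\|D_\tau\|_*]\le4(\eta h\sigma^2)^{1/3}+\omega(\mathcal R).$$

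For the second entry, put $S_j=v_j^\top Sv_j$ and $s_j=v_j^\top\Sigma v_j$. Test (10) on $v_j$ with $T_*=(s_j/S_j)^{1/3}$, letting $T_*\to\infty$ if $S_j=0$. This gives

$$v_j^\top\mathcal Ev_j\le6S_j^{1/3}s_j^{2/3}+v_j^\top\mathcal Rv_j.$$

Since $\|D\|_*\le\sum_j\|Dv_j\|$,

$$\mathbb E[\mathbf 1_{\mathcal A}\|D_\tau\|_*]\le\sqrt6\sum_j\Big(\frac{S_j}{h_j}\Big)^{1/6}h_j^{1/6}s_j^{1/3}+\sqrt n\,\omega(\mathcal R).$$

By Hölder's inequality, the sum is at most $(\eta^2h)^{1/6}\big(\sum_jh_j^{1/5}s_j^{2/5}\big)^{5/6}$.

Thus (4) holds, up to constants, with $\Psi^{1/3}$ in place of $\kappa\Phi$ and $n$ in place of $\ell$. Here $L\le\sqrt n\,h$, and the claim follows as in Theorem 2. ∎

## D Proofs in Section 4

By translation, we take $W_1=0$ throughout.

### D.1 Proof of Theorem 3

We use the following distributional lower bound.

**Proposition 1 (Arjevani et al. [8, Theorem 3]).** *There are universal constants $c_0,c_1>0$ with the following property. Let $\Delta_0,L_0,\sigma_0>0$ and $0<\varepsilon_0\le c_1\sqrt{L_0\Delta_0}$. Then there exist a dimension $m_0$, a distribution over functions $F:\mathbb R^{m_0}\to\mathbb R$, and an oracle such that:*

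- *each $F$ has an $L_0$-Lipschitz gradient and satisfies $F(0)-\inf F\le\Delta_0$;*
- *the oracle returns the exact value and an unbiased gradient of variance at most $\sigma_0^2$;*
- *the output $\hat x$ of any randomized algorithm making $1\le N\le c_0\Delta_0L_0\sigma_0^2/\varepsilon_0^4$ queries satisfies $\mathbb E\|\nabla F(\hat x)\|>\varepsilon_0$, where the expectation includes the draw of $F$.*

**Parameters.** Diagonalize each band as $\Gamma_k=\sum_{i\in J_k}\gamma_i^2v_iv_i^\top$, with unit vectors $v_i$ and $\gamma_i>0$. Vectors from different bands need not be orthogonal. By definition, $\sum_i\gamma_i=\kappa\Phi$. For $i\in J_k$, set

$$L_i=2^k\gamma_i,\qquad \sigma_i^2=2^{-k-1}\gamma_i^2,\qquad \Delta_i=\frac{\Delta\gamma_i}{\kappa\Phi},\qquad \varepsilon_i=\frac{\varepsilon\gamma_i}\Phi.$$

From (2) and the definition of the bands,

$$\sum_iL_i^2v_iv_i^\top=\sum_k4^k\Gamma_k\preceq\Lambda^2,\qquad \sum_i\sigma_i^2v_iv_i^\top=\sum_k2^{-k-1}\Gamma_k\preceq\Sigma.\tag{11}$$

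The condition $\varepsilon_i^2\le c_1^2L_i\Delta_i$ reads $\varepsilon^2\le c_1^22^k\Delta\Phi/\kappa$. It holds for small $c$, because $2^k>\mu_{\min}/2$ on every nonempty band. All $n$ problems have the same difficulty:

$$\frac{\Delta_iL_i\sigma_i^2}{\varepsilon_i^4}=\frac{\Delta\Phi^3}{2\kappa\varepsilon^4}.$$

**The instance.** Draw independent functions $F_i$ from Proposition 1 with these parameters. Assign them disjoint blocks of rows, which is possible for large $m$. Let $E_i$ be the matrix that selects the $i$-th block, and define

$$f(W)=\sum_iF_i(E_iWv_i),\qquad\text{so that}\qquad \nabla f(W)=\sum_iE_i^\top\nabla F_i(E_iWv_i)\,v_i^\top.$$

The oracle for $f$ combines independent oracles for the $F_i$ in the same way.

Because the row blocks are disjoint, any matrix $Y=\sum_iE_i^\top y_iv_i^\top$ satisfies

$$Y^\top Y=\sum_i\|y_i\|^2v_iv_i^\top.\tag{12}$$

Apply (12) to gradient differences and to the noise. Together with (11) and $\sum_i\Delta_i=\Delta$, this verifies Assumptions 1 and 2.

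**Hardness.** Suppose that $N\le c_0\Delta\Phi^3/(2\kappa\varepsilon^4)$. For each $i$, an algorithm for $f$ yields a randomized algorithm for $F_i$ that draws and simulates the other components itself. Proposition 1 therefore shows that $g_i=\|\nabla F_i(E_i\widehat Wv_i)\|$ satisfies $\mathbb Eg_i>\varepsilon_i$.

Let $V$ have columns $v_i$. By (12), $\|\nabla f(\widehat W)\|_*=\|\operatorname{diag}(g)V^\top\|_*$. This function of $g\ge0$ is convex, homogeneous and nondecreasing in each coordinate. Jensen's inequality gives

$$\mathbb E\|\nabla f(\widehat W)\|_*>\omega\Big(\sum_i\varepsilon_i^2v_iv_i^\top\Big)=\frac\varepsilon\Phi\,\omega(\Gamma)=\varepsilon.$$

Hence the algorithm fails on at least one instance. ∎

### D.2 Proof of Theorem 4

Suppose that the algorithm succeeds on every instance. A noisy instance will force a long memory on many steps. Noiseless instances will then exploit that memory.

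Dividing $M_t$ by $1-\beta_1\cdots\beta_t$ does not change its polar factor. We may therefore assume that $M_t=(1-\alpha_t)M_{t-1}+\alpha_tG_t$, with deterministic $\alpha_t\in(0,1]$ and $\alpha_1=1$. Then

$$M_t=\sum_{r\le t}w_{t,r}G_r,\qquad w_{t,r}=\alpha_r\prod_{i=r+1}^t(1-\alpha_i),\qquad \sum_{r\le t}w_{t,r}=1.$$

Every instance below has the form $f(W)=\sum_j\varphi_j(e_j^\top Wv_j)$ for an orthonormal basis $(v_j)$. Its stochastic gradients lie in the span of the matrices $e_jv_j^\top$. On this span, the polar factor takes the sign of each coefficient.

**Step 1: The memory must often be long.** Put $p=64\varepsilon^2/\sigma^2$, which is at most $1/4$ for small $c$. Let $T_0=\lfloor1/(100bp)\rfloor$, and assume in this step that $T_0\ge1$. Call a time $t\le N$ *long* if

$$t>T_0\quad\text{and}\quad\prod_{r=t-T_0+1}^t(1-\alpha_r)>\frac1{100}.$$

We claim that more than $N/100$ times are long.

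Let $v_j$ be eigenvectors of $\Sigma$ with eigenvalues $\sigma_j^2$. Set $g_j=4\varepsilon\sigma_j/\sigma$ and $\lambda=\lambda_{\min}(\Lambda)$, and take

$$\varphi_j'(x)=\min\{g_j,\ \max\{0,\ g_j+\lambda x\}\}.$$

Each $\varphi_j'$ is $\lambda$-Lipschitz, and the initial gap is $\sum_jg_j^2/(2\lambda)\le8\varepsilon^2/\lambda\le\Delta$. Each oracle call draws a fresh Bernoulli$(p)$ variable $\zeta$ and adds $2g_j(\zeta/p-1)$ to coefficient $j$. This noise has mean zero and variance at most $4g_j^2/p=\sigma_j^2$. Both assumptions therefore hold.

Let $\bar\zeta_r$ be the average of $\zeta$ over the batch at step $r$. Whatever the trajectory, coefficient $j$ of $M_t$ is at most

$$g_j\Big(-1+\frac2p\sum_{r\le t}w_{t,r}\bar\zeta_r\Big).$$

Suppose that $t$ is not long. The probability that some $\zeta$ equals one during the last $T_0$ steps is at most $bT_0p\le1/100$. The earlier steps have total weight at most $1/100$. By Markov's inequality, their contribution to $\frac2p\sum_rw_{t,r}\bar\zeta_r$ reaches one with probability at most $2/100$. Hence all coordinates increase by $\eta$ at step $t$ with probability at least $97/100$.

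Now suppose that at most $N/100$ times are long, and let $t\ge N/2$. Among the first $t$ steps, the expected number on which some coordinate fails to increase is at most $N/100+3t/100\le t/20$. With probability at least $9/10$, there are at most $t/2$ such steps. All coordinates of $W_{t+1}$ are then nonnegative, and $\|\nabla f(W_{t+1})\|_*=4\varepsilon$. It follows that

$$\mathbb E\|\nabla f(\widehat W)\|_*\ge\tfrac12\cdot\tfrac9{10}\cdot4\varepsilon>\varepsilon.$$

This contradiction proves the claim.

**Step 2: Restrictions on the learning rate.** Put $\Delta'=\Delta/L$ and $A=2500\varepsilon/L$. For small $c$, we have $34A^2\le\Delta'$.

Now let $(\lambda_j,v_j)$ be the eigenpairs of $\Lambda$. Call $s:\mathbb R\to\mathbb R$ *admissible* if it is $1$-Lipschitz and $\int_0^xs\le\Delta'$ for all $x$. An admissible $s$ defines a noiseless instance through $\varphi_j(x)=-\lambda_j\int_0^xs$. On this instance all coordinates share one value $x_t$, with $x_1=0$, and

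$$x_{t+1}=x_t+\eta\operatorname{sign}\Big(\sum_{r\le t}w_{t,r}s(x_r)\Big),\qquad \|\nabla f(W_t)\|_*=L|s(x_t)|.\tag{13}$$

First, $\eta<A$. Otherwise, let $P=\eta/\lfloor\eta/A\rfloor\in[A,2A)$ and $s(x)=\frac P{2\pi}\cos(2\pi x/P)$. This function is admissible. Every iterate is a multiple of $P$, so every gradient has norm $LP/(2\pi)>\varepsilon$.

Second, $\eta N>\Delta'/(2A)$. Otherwise, let $s=A$ on $(-\infty,\eta N]$, and then let $s$ fall to zero with slope $-1$ and stay there. This function is admissible, because $A\eta N+A^2/2\le\Delta'$. Every iterate has gradient norm $LA>\varepsilon$.

Let $q=\lceil A/\eta\rceil$, so that $A\le q\eta<2A$. The second restriction gives $N>\Delta'q/(4A^2)$. If $T_0<6q$, this already implies

$$N\ge\frac{\Delta'\max\{1,T_0\}}{1440A^2}.\tag{14}$$

**Step 3: Oscillations that the buffer misses.** We now prove (14) when $T_0\ge6q$.

By Step 1, some residue class modulo $T_0$ contains at least $N/(100T_0)$ long times. The windows $\{t-T_0+1,\dots,t\}$ ending at these times are disjoint subsets of $\{2,\dots,N\}$. On each window, $\sum_r\alpha_r\le\ln100<5$.

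Each window contains $J=\lfloor T_0/(6q)\rfloor\ge T_0/(12q)$ disjoint blocks of $6q$ consecutive times. At least half of these blocks satisfy

$$\sum_{r\in\text{block}}\alpha_r\le\frac{10}J\le\frac{120q}{T_0}.\tag{15}$$

Select all such blocks. There are at least $N/(2400q)$ of them.

Write $\bar x_t=(t-1)\eta$. For a selected block $\{u+1,\dots,u+6q\}$, divide $[\bar x_u,\bar x_{u+6q}]$ into three equal intervals. Place on each a tent function with slopes $\pm1$ and height $q\eta$. The three tents span a three-dimensional space, so some nonzero combination $\psi$ satisfies the two linear constraints

$$\int\psi=0,\qquad \sum_{r=u+1}^{u+6q}w_{u+6q,r}\,\psi(\bar x_r)=0.\tag{16}$$

Rescale $\psi$ so that its coefficients lie in $[-1,1]$ and one of them equals $1$.

Let $s_0=3A\min\{1,120q/T_0\}$. On $(-\infty,\eta N]$, define $s=s_0+\sum\psi$, where the sum runs over the selected blocks. Beyond $\eta N$, let $s$ fall to zero with slope $-1$ and stay there. The tents have disjoint interiors, so $s$ is $1$-Lipschitz.

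We claim that $x_t=\bar x_t$ for all $t\le N+1$. Suppose this holds up to time $t$, and consider the weighted sum in (13). By (16) and the product form of the weights, the function $\psi$ of each completed block contributes zero. By (15), the function $\psi$ of the current block, if there is one, contributes at most $2A\min\{1,120q/T_0\}<s_0$ in absolute value. The sum is therefore positive, and $x_{t+1}=\bar x_{t+1}$.

On a tent with coefficient $1$, the values $s(\bar x_t)$ sum to at least $q^2\eta\ge qA$. Consequently,

$$\frac LN\sum_{t=1}^N|s(x_{t+1})|\ge\frac{LA}{2400}>\varepsilon.$$

Since the algorithm succeeds on every instance, $s$ cannot be admissible. On the other hand, each $\psi$ integrates to zero and each tent has area $(q\eta)^2$. For all $x$, this gives

$$\int_0^xs\le s_0\eta N+3(q\eta)^2+\frac{s_0^2}2\le\frac{720A^2N}{T_0}+17A^2.$$

The right side must exceed $\Delta'$. Since $17A^2\le\Delta'/2$, inequality (14) follows.

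**Conclusion.** We have $b\max\{1,T_0\}\ge1/(200p)$. Substituting $p=64\varepsilon^2/\sigma^2$ and $\Delta'/A^2=\Delta L/(2500\varepsilon)^2$ into (14) gives $bN\ge c\,\Delta L\sigma^2/\varepsilon^4$. ∎

**Proof of Remark 3.** Use the instance of Step 1 with $b=1$. Whenever $\zeta_r=0$, all coefficients of $G_r$ are negative. Under Post-polar, each coordinate of $W_{t+1}$ is therefore at least $\sum_{r\le t}\nu_{t,r}(1-2\zeta_r)$, for some deterministic weights $\nu_{t,r}\ge0$. By Markov's inequality, this sum is negative with probability at most $2p\le1/2$. Hence $\mathbb E\|\nabla f(W_{t+1})\|_*\ge2\varepsilon$ for every $t$. ∎
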